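# LOCAL SEARCH WITH MULTIPLE LOCAL OPTIMA: A SHORT PROOF OF THE GARNIER–KALLEL THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local search is started from M random points in a landscape with N attraction basins. When the sizes of the basins are normalized independent Gamma variables with a common law, Garnier and Kallel computed, exactly and asymptotically, the expected number of optima that are reached j times. We derive their theorem from one integration by parts. The proof needs neither the law of a sum or a ratio of Gamma variables, nor the Beta integral, nor Stirling's formula.

We also recover their limit laws for the number of points needed to detect all optima, for basins of equal sizes and of uniformly random sizes. Both follow from one explicit inequality, which is proved by the binomial theorem.

**Key words.** Local search, attraction basin, Pólya urn, coupon collector

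**AMS subject classifications.** 60C05, 60F05, 68R99

## 1. Introduction.

Restarting a local search from random points is one of the basic methods of stochastic optimization. Its cost depends on the number of attraction basins and on their sizes, which are usually unknown. Garnier and Kallel [7] modeled the sizes by normalized Gamma variables and related them to the outcome of the restarts. Their main theorem [7, Proposition 5.1], on which their estimator of the number of optima is built, gives the mean number of optima found exactly j times.

This paper gives a simpler proof of that theorem in its full generality. The same approach yields the two other limit theorems of their paper [7, Corollaries 4.2 and 4.3], which concern the detection of all optima.

The model has also been studied in species sampling [9, 11]. The shortest earlier proof of the main theorem that we know uses the Beta–Gamma algebra (see [13]). One shows that sums of Gamma variables are Gamma distributed. One then shows, by a change of variables, that the normalized variables have a Beta or Dirichlet law and are independent of their sum. Finally one evaluates the moments of that law. The computation in [7] is of this kind. It is classical that the sample then evolves as a Pólya urn [1], [9, Section 2.3]. We obtain the urn first, directly from the definition of the model, and these three steps become unnecessary.

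The detection of all optima is a coupon collector problem. For equal sizes the limit law is due to Erdős and Rényi [5]. Garnier and Kallel use the inclusion-exclusion formula, and control the alternating series separately in each configuration. The usual short alternative embeds the sample in a Poisson process, applies a limit theorem for maxima, and then returns to discrete time [4, Proposition 11.8], [3]. Holst [8] developed that method for random sizes, including Gamma distributed ones. We use neither an alternating series nor an embedding.

We keep the division into two problems made in [7].

- Direct problem (Section 4): find the law of the sample, and the probability that it meets every basin.
- Inverse problem (Section 5): find the mean values of the observable counts, and the equation that links them to N.

Section 2 fixes the model and Section 3 summarizes the results. The proof of the main theorem consists of Propositions 4.1 and 5.1 alone. Section 6 compares the arguments with the earlier ones.

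## 2. Notations and Definitions.

The search space is partitioned into $N\ge2$ attraction basins $E_1,\dots,E_N$, whose relative sizes $\alpha_1,\dots,\alpha_N$ add up to 1. Let $Y_m$ be the index of the basin that contains the m-th starting point. Given $(\alpha_i)$, the variables $Y_1,Y_2,\dots$ are independent, and each equals i with probability $\alpha_i$. All probabilities and expectations are taken over both the sizes and the sample.

DEFINITION 2.1. *Let $0<\gamma<\infty$. The hypothesis $H^\gamma$ states that $\alpha_i=Z_i/(Z_1+\dots+Z_N)$, where the $Z_i$ are independent, with density proportional to $z^{\gamma-1}e^{-\gamma z}$ on $(0,\infty)$. The hypothesis $H^\infty$ states that $\alpha_i=1/N$ for all i.*

The *D-configuration* is $H^\infty$. In the *R-configuration*, $(\alpha_i)$ is uniform over the simplex. This is $H^1$, because the density $e^{-(z_1+\dots+z_N)}$ is constant on each dilate of the simplex (see also [14]).

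For a sample of M points, $\beta_j$ is the number of basins that contain exactly j points, and $\beta_{j,\gamma}$ is its mean under $H^\gamma$. The probability of detecting all optima is $p_{N,M}=\mathbb P(\beta_0=0)$. We set

$$h_m=\frac1{N+m/\gamma},\qquad q=\prod_{m=0}^{M-1}(1-h_m),\tag{1}$$

with $h_m=1/N$ if $\gamma=\infty$. We write $[x]$ for the integer part of x, and

$$(s)_n=s(s+1)\cdots(s+n-1)=\Gamma(s+n)/\Gamma(s).$$

Empty products and $0^0$ are equal to 1.

## 3. Summary of the results.

*Direct problem.* Under $H^\gamma$ with finite $\gamma$, a basin that already contains n points receives the next one with probability proportional to $\gamma+n$ (Proposition 4.1). For $0<\gamma\le\infty$, the probability $p_{N,M}$ differs from $(1-q)^N$ by at most $\sum_{m<M}h_m^2$ (Proposition 4.2). For fixed $a>0$, it therefore tends to $\exp(-1/a)$ as $N\to\infty$ in the following two cases (Corollaries 4.3 and 4.4).

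1. *D-configuration*, with $M=[N(\ln N+\ln a)]$.
2. *R-configuration*, with $M=[aN^2]$.

*Inverse problem.* Proposition 5.1 is the main theorem. For finite $\gamma$ and $0\le j\le M$ it states that

$$\beta_{j,\gamma}=N\binom Mj\frac{(\gamma)_j\,((N-1)\gamma)_{M-j}}{(N\gamma)_M},\tag{2}$$

and it gives the limit of $\beta_{j,\gamma}/N$ for fixed $\gamma$, a and j when $M=[aN]$. The equation used in [7] to estimate N follows from the case $j=0$.

## 4. Direct problem.

We first determine where a new point falls, given the previous ones.

PROPOSITION 4.1. *Assume $H^\gamma$. If $n_i$ of the first m points lie in $E_i$, then*

$$\mathbb P(Y_{m+1}=i\mid Y_1,\dots,Y_m)=\frac{\gamma+n_i}{N\gamma+m},\tag{3}$$

*where the right-hand side is read as $1/N$ if $\gamma=\infty$.*

*Proof.* The case $\gamma=\infty$ holds by definition, so let $\gamma$ be finite. Let A be the event that $Y_1,\dots,Y_m$ take prescribed values, with counts $n_1,\dots,n_N$. The joint density of the $Z_k$ is $c\,e^{-\gamma t}\prod_k z_k^{\gamma-1}$, where $t=z_1+\dots+z_N$ and c is a constant. Put

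$$F(z)=\prod_k z_k^{\gamma+n_k-1},\qquad \varphi(t)=c\,t^{-m-1}e^{-\gamma t},\qquad \Phi(t)=\int_t^\infty\varphi(s)\,ds.$$

Then, with integrals over $(0,\infty)^N$,

$$\mathbb P(A,\,Y_{m+1}=i)=\mathbb E\Big[\alpha_i\prod_k\alpha_k^{n_k}\Big]=\int z_iF(z)\,\varphi(t)\,dz=(\gamma+n_i)\int F(z)\,\Phi(t)\,dz.$$

The last equality is an integration by parts in $z_i$, which may be integrated first because the integrands are positive. The boundary term $z_iF(z)\Phi(t)$ vanishes at $z_i=0$, since $\gamma+n_i>0$ and the other coordinates keep t positive. It vanishes at infinity since $\Phi$ decays exponentially.

The last integral does not depend on i. The conditional probabilities are thus proportional to the numbers $\gamma+n_i$, whose sum is $N\gamma+m$. □

By (3), a basin that is empty after m points receives the next one with probability $h_m$. Hence q is the probability that a given basin is empty after M points. If the basins were filled independently, $p_{N,M}$ would equal $(1-q)^N$. The next statement bounds the error.

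PROPOSITION 4.2. *Under $H^\gamma$, $0<\gamma\le\infty$, for all $N\ge2$ and $M\ge0$,*

$$0\le(1-q)^N-p_{N,M}\le\sum_{m=0}^{M-1}h_m^2.\tag{4}$$

*Proof.* Let $W_m$ be the number of empty basins after m points. Given $W_m=k$, the next value is $k-1$ with probability $kh_m$, and k otherwise. So for $0\le x\le1$,

$$\mathbb E\big[(1-x)^{W_{m+1}}\mid W_m=k\big]=(1-x)^k+kh_mx(1-x)^{k-1},$$

the last term being absent if $k=0$. These are the terms $l\le1$ of the binomial expansion

$$\big(1-(1-h_m)x\big)^k=\sum_{l=0}^k h_m^l\binom kl x^l(1-x)^{k-l}.$$

The remaining terms are nonnegative. Their sum is at most $h_m^2$, because $h_m^l\le h_m^2$ for $l\ge2$ and the binomial weights add up to 1. Therefore

$$0\le\mathbb E\big[(1-(1-h_m)x)^{W_m}\big]-\mathbb E\big[(1-x)^{W_{m+1}}\big]\le h_m^2.$$

Define $x_M=1$ and $x_m=(1-h_m)x_{m+1}$, so that $x_0=q$. Take $x=x_{m+1}$ and sum over $0\le m<M$. The sum telescopes to $(1-q)^N-\mathbb E[0^{W_M}]=(1-q)^N-p_{N,M}$. □

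We denote by $M_D$ and $M_R$ the numbers of points needed to meet every basin in the two configurations, and by Z an exponential variable with mean 1.

COROLLARY 4.3. *Consider the D-configuration, and let $N\to\infty$.*

*1. If $a>0$ is fixed and $M=[N(\ln N+\ln a)]$, then $p_{N,M}\to\exp(-1/a)$.*

*2. The variable $(M_D-N\ln N)/N$ converges in distribution to $-\ln Z$.*

*Proof.* The bound in (4) equals $M/N^2$, which tends to 0. Moreover $\ln q=-M/N+O(M/N^2)$, so $Nq\to1/a$ and $(1-q)^N\to\exp(-1/a)$. The second point restates the first, since $\mathbb P(M_D\le M)=p_{N,M}$ and $\mathbb P(-\ln Z\le\ln a)=\exp(-1/a)$. □

COROLLARY 4.4. *Consider the R-configuration, and let $N\to\infty$.*

*1. If $a>0$ is fixed and $M=[aN^2]$, then $p_{N,M}\to\exp(-1/a)$.*

*2. The variable $M_R/N^2$ converges in distribution to $1/Z$.*

*Proof.* Here $h_m=1/(N+m)$, so the bound in (4) is at most $1/(N-1)$. The product (1) telescopes to $q=(N-1)/(N+M-1)$, and again $Nq\to1/a$. The second point follows from $\mathbb P(M_R\le M)=p_{N,M}$ and $\mathbb P(1/Z\le a)=\exp(-1/a)$. □

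REMARK. Garnier and Kallel also record the exact value

$$p_{N,M}=\sum_{S\subset\{1,\dots,N\}}(-1)^{|S|}\Big(1-\sum_{i\in S}\alpha_i\Big)^M$$

for fixed sizes. This is the inclusion-exclusion formula, the M-th power being the probability that all basins indexed by S are empty. We have not used it.

## 5. Inverse problem.

**5.1. Formulation of the problem.** The restarts reveal $\beta_1,\beta_2,\dots$, but not $\beta_0$. To estimate $N=\sum_{j\ge0}\beta_j$, one compares these observations with their mean values under $H^\gamma$, which we now compute.

**5.2. Analysis.** The following statement is the main theorem of [7].

PROPOSITION 5.1 (Garnier–Kallel). *Assume $H^\gamma$ with $0<\gamma<\infty$.*

*1. For all $N\ge2$ and $0\le j\le M$,*

$$\beta_{j,\gamma}=N\,\frac{\Gamma(\gamma+j)}{j!\,\Gamma(\gamma)}\,\frac{\Gamma(N\gamma)}{\Gamma((N-1)\gamma)}\,\frac{\Gamma((N-1)\gamma+M-j)}{\Gamma(N\gamma+M)}\,\frac{M!}{(M-j)!}.\tag{5}$$

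*2. If $\gamma$, j and $a>0$ are fixed, $M=[aN]$ and $N\to\infty$, then*

$$\beta_{j,\gamma}=N\,\frac{\Gamma(\gamma+j)}{j!\,\Gamma(\gamma)}\,\frac{a^j\gamma^\gamma}{(a+\gamma)^{j+\gamma}}+o(N).\tag{6}$$

*Proof.* *Step 1. The exact formula.* Suppose that n of the first m points lie in $E_1$. By (3), the next point falls inside or outside $E_1$ with respective probabilities

$$\frac{\gamma+n}{N\gamma+m}\qquad\text{and}\qquad\frac{(N-1)\gamma+(m-n)}{N\gamma+m}.$$

Prescribe which j of the M points lie in $E_1$, and multiply these probabilities. In any order, the points inside contribute $(\gamma)_j$ to the numerator, the points outside contribute $((N-1)\gamma)_{M-j}$, and the denominator is $(N\gamma)_M$. There are $\binom Mj$ choices of the points, and the N basins play the same role. This gives (2), which is (5) written with rising factorials.

*Step 2. The limit.* Since $q=((N-1)\gamma)_M/(N\gamma)_M$, formula (2) reads

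$$\frac{\beta_{j,\gamma}}N=q\,\frac{(\gamma)_j}{j!}\prod_{l=1}^j\frac{M-l+1}{(N-1)\gamma+M-l}.$$

Each of the j factors in the product tends to $a/(a+\gamma)$. As $h_m\le1/N$, the logarithm of (1) is a Riemann sum up to a vanishing error:

$$-\ln q=\frac1N\sum_{m=0}^{M-1}\frac{\gamma}{\gamma+m/N}+O\Big(\frac M{N^2}\Big)\longrightarrow\int_0^a\frac{\gamma\,ds}{\gamma+s}=\gamma\ln\frac{a+\gamma}\gamma.$$

Thus $q\to\gamma^\gamma/(a+\gamma)^\gamma$, and (6) follows. □

REMARK. For $\gamma=1$ the limit of $\beta_{j,\gamma}/N$ is the geometric law $a^j/(1+a)^{j+1}$. For $\gamma=\infty$ the number of points in $E_1$ is binomial, and one obtains the Poisson law:

$$\frac{\beta_{j,\infty}}N=\Big(1-\frac1N\Big)^M\frac1{j!}\prod_{l=1}^j\frac{M-l+1}{N-1}\longrightarrow e^{-a}\frac{a^j}{j!}.$$

**5.3. Estimator of the number of local maxima.** Garnier and Kallel estimate $M/N$ by equating the observed value of $M^{-1}\sum_{j\ge1}\beta_j$ with the right-hand side of (7) below. This is their Eq. (16), which holds as a limit.

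COROLLARY 5.2. *Assume $H^\gamma$ with fixed $0<\gamma<\infty$. If $a>0$ is fixed, $M=[aN]$ and $N\to\infty$, then*

$$\frac1M\sum_{j\ge1}\beta_{j,\gamma}\longrightarrow\frac{1-(1+a/\gamma)^{-\gamma}}a,\tag{7}$$

*and the value of the limit determines a.*

*Proof.* The left-hand side equals $(N-\beta_{0,\gamma})/M$, so (7) follows from (6) with $j=0$. The limit can be written $\int_0^1(1+as/\gamma)^{-\gamma-1}ds$, which is strictly decreasing in a. □

## 6. Discussion.

Formula (5) is immediate if one quotes the Dirichlet law of $(\alpha_i)$ together with its moments, but that quotation contains the whole computation. Starting from Definition 2.1, the proof in [7] needs the law of a sum of Gamma variables, a two-dimensional change of variables, the Beta integral, and the asymptotics of ratios of Gamma functions. The variant based on the independence of $(\alpha_i)$ and $\sum Z_i$ avoids the Beta integral, but it needs that independence and the law of the sum.

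Proposition 4.1 evaluates no integral, not even the constant c. It only observes that one integral is the same for all basins. What remains is a product of conditional probabilities and a Riemann sum, and the Gamma function appears only as a notation for $(s)_n$.

Rule (3) itself is classical, as are the transition probabilities of $(W_m)$ [9, Sections 2.3 and 2.4]. Our derivation of (3) is modeled on the familiar integration by parts that gives $sB(s,u+1)=uB(s+1,u)$ for Euler's Beta function. The saving comes from performing it on the unnormalized variables, so that the law of $(\alpha_i)$ is never needed.

The telescoping sum in Proposition 4.2 is an instance of Lindeberg's replacement method [12]. One step at a time, the sample is exchanged for a process in which each empty basin is hit independently with probability $h_m$. The first inequality in (4) is known from the theory of negative association [10], and Boutsikas and Koutras [2] give general bounds that compare negatively associated variables with independent ones. We have not seen the bound $\sum h_m^2$, or this proof of it, in the literature.

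For the R-configuration alone, once (3) is available, the classical Bose–Einstein count $p_{N,M}=\binom{M-1}{N-1}/\binom{M+N-1}{N-1}$ [6, Section II.5] gives an equally short proof of Corollary 4.4. The advantage of (4) is that it treats both configurations at once, with an explicit error at every N and M.
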